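# How Long the Winner's Curse Protects: Worst-Case Limits for Repeated McNemar Audits on One Panel

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Li proved that one exact McNemar audit remains valid on the panel used to select the incumbent, and left repeated deployment open. We determine the worst case when the same panel audits $T$ successive non-improving updates, assuming iid items, binary scores, and a fixed level $\alpha\le1/20$. Write $\gamma=\log_2(1/\alpha)$. For a preassigned chain of models, the worst-case probability that every update passes is exactly $\alpha^{\lceil\log_2(T+1)\rceil}$ in the large-panel limit, whereas fresh panels give $\alpha^T$. Up to a power of $\log T$, the same upper bound holds at every panel size. For large $T$ and sufficiently large panels, selecting the first incumbent among at most $T^{\gamma+2}$ parents can raise this probability to almost $\alpha$. In the same regime, candidates that depend only on earlier decisions can all be strictly harmful and yet, with high probability, suffer only $(\gamma+O(\ln\gamma))\ln\ln T$ rejections. Conversely, for large $T$, any such strategy suffers at least $\gamma\ln\ln T$ rejections with high probability, at every panel size.

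## 1 Introduction

An update audit compares a child model with the deployed parent and promotes the child if a paired test is significant. Cached parent scores halve the cost of this comparison. Chen and Li [1] showed that, for binary scores, the cache may be used even when it selected the parent: the parent's luck can only make a preassigned child harder to certify.

It is tempting to iterate. A promoted child has also won on the panel, and its scores can also be cached. Its luck should raise the bar for the next child, so long runs of false upgrades should be at least as rare as with fresh data. Chen and Li make no such claim, and list repeated deployment among the settings needing further analysis. We ask how far their protection can be extended.

The argument for iteration fails because luck can be spent twice. A large update can reverse a smaller one without affecting its own test, and the smaller update can then pass again. Applied recursively, this gives a binary counter in which $h$ lucky events yield $2^h-1$ false upgrades.

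Two difficulties separate this example from a sharp answer. First, we must show that no other chain does better, although its tests can be almost perfectly correlated. A Chernoff bound loses a constant factor for each lucky event, which changes the exponent of $T$ when $\alpha$ is fixed. Second, the counter rarely succeeds unless its lucky regions are known. Testing regions one at a time costs order $\log T$ rejections, exponentially more than the optimum.

We obtain three main results, all for iid items, binary scores, non-improving updates, and $\alpha\le1/20$.

- **The exact worst case for a fixed chain.** The counter is optimal in the large-panel limit, and its exponent governs all panel sizes (Theorem 3.1). A fixed share of fresh pairs, short of the whole sample, does not restore geometric decay (Corollary 3.2).
- **The limit of selected-winner protection.** With polynomially many parents and a large panel, $T$ consecutive audits can offer essentially no more protection than one (Theorem 3.3).
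- **An iterated-logarithm law for retries.** With accept/reject feedback and large panels, the fewest rejections achievable with high probability has order $\gamma\ln\ln T$. The leading constants of our two bounds agree as $\alpha\to0$ (Theorem 3.4).

Section 2 gives the model and the counter, Section 3 states the results, and Section 4 discusses their scope. Appendix A contains all proofs.

### 1.1 Related Work

The closest result is the single-audit theorem of [1], recalled in Section 2.1. Paired tests against a moving incumbent go back at least to the parameter-free Ladder [2], whose authors describe the test as a heuristic. PACE [3] and SAGE [4] use paired gates in self-improving agents, with guarantees for individual decisions.

Guarantees over a whole run are usually obtained by counting feedback histories and tightening the threshold accordingly [2, 5, 6]. REUSE [7] and TAME [8] develop this approach for self-improvement, and REUSE also gives a lower bound for a class of threshold rules. We keep the level fixed and ask what protection remains. Theorem 3.4(a) combines their counting argument with our bound for a single history.

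Attacks on the Ladder [9, 10] and experiments with one-bit feedback [11] measure the inflation of reported scores. Hardt's attack [9] shifts its submissions to keep obtaining feedback, and our penalties play a similar role. We know of no earlier sharp bound on runs of false upgrades, or on the number of rejections, at a fixed level.

Our upper bound follows a path in a Cartesian tree [12]. It uses exponential tilting with a local correction, as in Bahadur and Ranga Rao [13], and integrates one coordinate at a time, as in Botev's treatment of Gaussian probabilities [14].

## 2 Problem Formulation and the Binary Counter

### 2.1 Chains, plans, and a cached panel

The panel $S=(Z_1,\dots,Z_n)$ consists of iid items with law $\mu$. We identify a model with its score function $f$, taking values in $\{0,1\}$. Scores on the same item may be arbitrarily dependent across models. If a child makes $b$ repairs and $c$ regressions on $S$, the audit accepts when

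$$p(b,c)=\Pr\{\mathrm{Bin}(b+c,1/2)\ge b\}\le\alpha .$$

This is the HybridCertified gate of [1] with budget equal to the panel size.

Suppose that $K$ parent–child pairs are fixed independently of $S$, and that $J$ is the parent with the highest panel score, ties going to the lowest index. Theorem 3.3 of [1] states that $\Pr(\text{accept}\mid J=j)\le\alpha$ for each selectable $j$ whose child is no more accurate than its parent.

**Definition 2.1 (Null chains and plans).** A *null chain* of length $T$ is an item law together with models $f_0,\dots,f_T$, fixed independently of $S$, such that $\mathbb Ef_0\ge\dots\ge\mathbb Ef_T$. It *passes* if all $T$ audits of $f_t$ against $f_{t-1}$ accept. Let $\pi_n$ be the probability of passing.

A *null plan* fixes an item law, an initial incumbent, and one candidate for each accept/reject history of length less than $T$, all independently of $S$. An accepted candidate replaces the incumbent. No candidate is more accurate than the incumbent it faces. Let $R_T$ be the number of rejections in the $T$ audits.

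Throughout, $0<\alpha\le1/20$, $\bar\Phi$ is the standard normal upper tail, and

$$z=\bar\Phi^{-1}(\alpha),\qquad \gamma=\log_2(1/\alpha),\qquad h=h(T)=\lceil\log_2(T+1)\rceil .$$

Thus $h$ is the number of binary digits of $T$, and $\alpha T^{-\gamma}\le\alpha^h\le T^{-\gamma}$.

### 2.2 Spending the same luck repeatedly

A *block* consists of two equally likely item types. A model has the block *on* if it is correct only on the first type, and *off* if it is correct only on the second. Switching a block leaves population accuracy unchanged. On a large panel, switching it on passes the audit with probability close to $\alpha$.

Take $h$ blocks of rapidly increasing mass, and let $f_t$ display the binary expansion of $t$. Each increment switches one block on and only much smaller blocks off, so its test is essentially the test of that one block. The $T$ audits therefore repeat just $h$ asymptotically independent tests.

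## 3 Limits of Repeated Certification

We treat a fixed chain first, then add parent selection, and finally allow retries.

### 3.1 The counter is the worst chain

**Theorem 3.1 (Consecutive false upgrades).** Let $T\ge1$.

(a) Taking the supremum over null chains of length $T$,
$$\sup\ \limsup_{n\to\infty}\pi_n=\alpha^{\lceil\log_2(T+1)\rceil}.$$

(b) There is a constant $C_\alpha$, depending only on $\alpha$, such that every null chain and every $n$ satisfy
$$\pi_n\le C_\alpha\,h^{10\gamma}\alpha^h .$$

Appendices A.1–A.3 give the proof. At the 5% level, seven false upgrades in a row have worst-case limiting probability $20^{-3}$, against $20^{-7}$ with fresh panels.

The upper bound reveals the updates in an order that grows an interval of the chain. Each is charged only for the items that no previously revealed update touches. This is possible because the score changes over any interval sum to $-1$, $0$, or $1$. Without binary scores the bound fails: for $f_t=1/2+t\xi/(2T)$, with $\xi$ a fair sign, all $T$ sign tests coincide.

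At larger budgets, HybridCertified adds fresh pairs to the cached ones.

**Corollary 3.2 (A fixed share of fresh pairs).** Suppose each audit pools $S$ with its own $n_F$ independent fresh pairs, where $n/(n+n_F)\to\rho\in(0,1)$. Then the supremum in Theorem 3.1(a) becomes $\exp\{-\Theta((\ln T)^2)\}$ as $T\to\infty$, with constants depending on $\alpha$ and $\rho$.

The proof is in Appendix A.4.

### 3.2 Selection can disable every audit after the first

Let each of $K$ parents begin its own null chain of length $T$, under a common item law. Select the parent with the highest score on $S$ and audit its chain on $S$.

**Theorem 3.3 (Chains after winner selection).**

(a) For every $n$, the selected chain passes with probability at most $\min\{\alpha,\ KC_\alpha h^{10\gamma}\alpha^h\}$.

(b) Let $\varepsilon>0$, $T\ge T_0(\alpha,\varepsilon)$, and $n\ge n_0(\alpha,\varepsilon,T)$. There is an instance with $K\le T^{\gamma+2}$ in which the selected chain passes with probability at least $\alpha-\varepsilon$.

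Appendix A.5 gives the proof. The winner's identity reveals which blocks are lucky. The first update switches them off, and the remaining updates count on them. Given that the first audit accepts, all the others accept with probability at least $1-\varepsilon/\alpha$. The conditional guarantee of [1] therefore does not extend even to the second incumbent. By (a), this behavior needs at least $T^{\gamma-o(1)}$ parents.

### 3.3 An iterated-logarithm law for retries

With fresh panels, every null plan has $\mathbb ER_T\ge(1-\alpha)T$. With one panel, almost every rejection can be avoided.

**Theorem 3.4 (Fewest possible rejections).** There is an absolute constant $C$ such that the following hold for every $\varepsilon>0$ and $T\ge T_0(\alpha,\varepsilon)$.

(a) For every $n$ and every null plan,
$$\Pr\{R_T\ge\gamma\ln\ln T\}\ge1-\varepsilon .$$

(b) For every $n\ge n_0(\alpha,\varepsilon,T)$, there is a plan in which each candidate is strictly less accurate than its incumbent and
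$$\Pr\{R_T\le(\gamma+C\ln\gamma)\ln\ln T\}\ge1-\varepsilon .$$

Appendix A.6 gives the proof. A counter with $k$ lucky digits supplies about $2^k$ certain acceptances. The plan uses them to run a long sequence of increasingly demanding probes, much as a Dutch auction moves its price until someone responds. The time of the first rejection can carry nearly $k$ bits, which locates about $k/\gamma$ new lucky digits. Each rejection thus multiplies the number of digits by about $1+1/\gamma$, until there are $\log_2T$ of them.

## 4 Discussion, Limitations, and Conclusion

Binary scores give a cached panel some protection beyond the first audit, but much less than fresh data gives. A fixed null chain passes with polynomially small probability. Parent selection or accept/reject feedback can remove even that. A stronger guarantee for repeated deployment must change the gate, renew the panel, or restrict the updates.

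The constructions are worst-case score tables and make no claim about typical training runs. We have not optimized $T_0$ or $n_0$. For fixed $T$, each update in Theorem 3.4(b) loses $O(n^{-1/2})$ accuracy, so that theorem concerns the number of wrong decisions and not their size. Our guarantees do not cover runs that interleave true improvements with false ones.

We do not know whether $\pi_n\le\alpha^h$ holds exactly at every $n$. The critical exponent for $K$, between $\gamma$ and $\gamma+2$, and the exact constant in Theorem 3.4 at fixed $\alpha$ also remain open.

## References

[1] Q. Chen and B. Li. When the winner's curse protects: Exact update audits after LLM model selection. arXiv:2611.41071, 2026.

[2] A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. *ICML*, 2015.

[3] Z. Shawn. PACE: Anytime-valid acceptance tests for self-evolving agents. arXiv:2606.08106, 2026.

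[4] Y. Wang et al. SAGE: A statistical acceptance gate for self-evolving agents. arXiv:2609.36043, 2026.

[5] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

[6] J. Feng, G. Pennello, N. Petrick, B. Sahiner, R. Pirracchio, and A. Gossmann. Sequential algorithmic modification with test data reuse. *UAI*, 2022.

[7] X. Sun, Y. Zeng, Z. She, and X. Wang. Which self-improvements should we trust? Reliable self-improvement when agents reuse their benchmarks. arXiv:2609.33180, 2026.

[8] J. Hamm and Y. Zhang. TAME: A unified acceptance model for self-improvement loops with statistical guarantees. arXiv:2611.40416, 2026.

[9] M. Hardt. Climbing a shaky ladder: Better adaptive risk estimation. arXiv:1706.02733, 2017.

[10] E. Chaibub Neto et al. Reducing overfitting in challenge-based competitions. arXiv:1607.00091, 2016.

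[11] M. Gniewkowski, T. Walkowiak, P. Walkowiak, and M. Klonowski. Illusion of progress: How a single bit of feedback can overfit a fixed benchmark. arXiv:2612.18423, 2026.

[12] J. Vuillemin. A unifying look at data structures. *Communications of the ACM*, 23, 1980.

[13] R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Annals of Mathematical Statistics*, 31, 1960.

[14] Z. I. Botev. The normal law under linear restrictions: Simulation and estimation via minimax tilting. *Journal of the Royal Statistical Society B*, 79, 2017.

[15] I. Shevtsova. On the absolute constants in the Berry–Esseen type inequalities for identically distributed summands. arXiv:1111.6554, 2011.

## Appendix A. Notation and Complete Proofs

For a chain, write

$$X_t=f_t-f_{t-1},\qquad d_t=\mu(X_t\ne0),\qquad G_t=\sum_{i\le n}X_t(Z_i),\qquad M_t=\sum_{i\le n}|X_t(Z_i)|.$$

Thus $G=b-c$ and $M=b+c$ for each audit. Let $\phi$ be the standard normal density. We use the Mills bounds $\phi(x)/(x+1/x)<\bar\Phi(x)<\phi(x)/x$ for $x>0$, and the fact that $z>1.64$.

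We also use the Berry–Esseen theorem with constant one [15]. For a sum of $j$ iid terms with variance $v$ and third absolute central moment $m_3$, the distribution function is within $m_3v^{-3/2}j^{-1/2}$ of the normal one with the same mean and variance. In particular,

$$|p(b,c)-\bar\Phi(G/\sqrt M)|\le M^{-1/2}.\tag{1}$$

If $G\le0$, then $p(b,c)\ge1/2$. For $0\le x\le z$, we have $\bar\Phi(x)-\alpha\ge\phi(z)(z-x)$. Hence, with $C_0=1/\phi(z)$,

$$\text{acceptance implies}\quad G\ge\max\{1,\ z\sqrt M-C_0\}.\tag{2}$$

### A.1 Block constructions and the counter

Fix finitely many blocks with *scales* $\sigma_i>0$ and finitely many *penalties* with sizes $a_v\ge0$. Dividing all scales and sizes by a common factor, assume $\sum\sigma_i^2\le1/2$. The two item types of block $i$ each have probability $\sigma_i^2/2$. Penalty $v$ is a further item type, of probability $a_v/\sqrt n+1/n$, on which a model is wrong exactly when it has that penalty *active*. All models agree on the remaining mass. This defines an item law for large $n$.

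An update switches at least one block, may activate one penalty, and deactivates none. Its population gain is zero if it activates no penalty and is strictly negative otherwise.

**Lemma A.1 (Gaussian limit).** Let $W_i$ be independent standard normals. As $n\to\infty$, the following hold jointly in distribution.

(i) A model's panel score, minus that of the model with all blocks off and no active penalty, divided by $\sqrt n$, tends to $\sum_{\rm on}\sigma_iW_i-\sum_{\rm active}a_v$.

(ii) The decision on an update tends to the indicator of
$$\sum_{\text{switched on}}\sigma_iW_i-\sum_{\text{switched off}}\sigma_iW_i\ >\ z\Big(\sum_{\text{switched}}\sigma_i^2\Big)^{1/2}+a,\tag{3}$$
where $a$ is the size of the activated penalty, or zero if there is none.

*Proof.* The signed block counts are centered and uncorrelated, with variances $n\sigma_i^2$, so the multivariate central limit theorem applies. A penalty count divided by $\sqrt n$ tends in probability to $a_v$, and $M/n$ tends to the sum of the switched $\sigma_i^2$. Now apply (1), noting that equality in (3) has probability zero. ∎

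We call the two sides of (3) the *gain* and the *threshold*. A penalty can raise the threshold to any desired value.

*Proof of the lower bound in Theorem 3.1(a).* Use scales proportional to $r^j$, for $1\le j\le h$, and no penalties, so the law does not depend on $n$. Let $f_t$ display $t$ in binary, with block 1 least significant. By Lemma A.1, $\pi_n$ tends to the probability that

$$W_j-\sum_{i<j}r^{i-j}W_i>z\Big(\sum_{i\le j}r^{2(i-j)}\Big)^{1/2}\qquad(1\le j\le h).$$

This probability tends to $\alpha^h$ as $r\to\infty$. ∎

### A.2 A product bound for deterministic thresholds

**Lemma A.2 (Interval ordering).** Given numbers $\ell_1,\dots,\ell_T$, their indices can be ordered so that every initial segment is an interval of integers and at least $h(T)$ entries are *records*, meaning that they are at least as large as all earlier entries.

*Proof.* Induct on $T$, the case $T=0$ being empty. Let $t$ be a position of the maximum. One side of $t$ has at least $\lfloor T/2\rfloor$ indices. Order that side inductively, append $t$, and then append the other side moving outward. There are at least $h(\lfloor T/2\rfloor)+1=h(T)$ records. ∎

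**Lemma A.3 (Telescoping).** Relabel the steps of a chain in such an order, and put $B_k=\{X_1=\dots=X_{k-1}=0,\ X_k\ne0\}$. If $\lambda_1\ge\dots\ge\lambda_T\ge0$, then $\psi=\sum_k\lambda_kX_k$ satisfies $|\psi|\le\lambda_k$ on $B_k$ and vanishes outside $\bigcup_kB_k$.

*Proof.* With $\lambda_{T+1}=0$, we have $\psi=\sum_j(\lambda_j-\lambda_{j+1})(X_1+\dots+X_j)$. Each partial sum is a difference of two binary scores, so its absolute value is at most one. On $B_k$, the partial sums with $j<k$ vanish. ∎

Define

$$\theta=\phi(z)/\alpha,\qquad w(s)=\sup_xe^{sx}\bar\Phi(x),\qquad\kappa(x)=e^{-x}\mathbf 1\{x\ge0\}.$$

The Mills bounds give $\theta<z+1/z<2z$. Since $\ln\bar\Phi$ is concave with slope $-\theta$ at $z$, we have $w(\theta)=\alpha e^{\theta z}$.

As a function of $z$, the quantity $\theta z+\ln\alpha$ has derivative $z\,d\theta/dz>0$. At $\alpha=1/20$ it exceeds $2.06\cdot1.64-3>0$. Thus $w(\theta)>1=w(0)$, and convexity of $w$ gives

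$$w(s)\le w(\theta)=\alpha e^{\theta z}\qquad(0\le s\le\theta).\tag{4}$$

For a standard normal $W$ and $s>0$, completing the square gives $\mathbb E\kappa(s(W-a))=e^{sa+s^2/2}\bar\Phi(a+s)$. Therefore

$$\sup_y\mathbb E\kappa(sW+y)=e^{-s^2/2}w(s).\tag{5}$$

**Proposition A.4 (Product bound).** There are $\eta_0,C_1>0$, depending only on $\alpha$, with the following property. For every null chain, every $n$, every $0<\eta\le\eta_0$, and all numbers $\ell_t\ge\max\{\sqrt{nd_t},\eta^{-9}\}$,

$$\Pr\{G_t\ge(z-\eta)\ell_t\text{ for all }t\}\le(\alpha e^{C_1\eta})^{h(T)}+10Te^{-1/(2\eta)}.$$

*Proof.* We take $\eta_0$ small, and let $C$ denote constants depending only on $\alpha$. Put $\epsilon=\eta^4$ and $\tau_t=(z-2\eta)\ell_t$. Since $G_1\le n$ and $z-\eta\ge1$, we may assume $n\ge\eta^{-9}$.

*Step 1: Poissonization.* Extend $S$ to an infinite iid sequence. Let $N$ be an independent Poisson variable with mean $(1-\epsilon)n$, and put $G'_t=\sum_{i\le N}X_t(Z_i)$. By the Poisson tail bounds, $(1-2\epsilon)n\le N\le n$ except with probability $2e^{-\epsilon^2n/2}\le2e^{-1/(2\eta)}$.

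Condition on such an $N$. Since $\mathbb EX_t\le0$, we have $\mathbb Ee^{sX_t}\le1+s^2d_t$ for $0\le s\le1$. Taking $s=1/(\eta^2\ell_t)$ gives

$$\Pr\{G_t-G_t'>\eta\ell_t\mid N\}\le\exp(-s\eta\ell_t+2\epsilon ns^2d_t)\le e^{2-1/\eta}.$$

These exceptional probabilities total at most $10Te^{-1/(2\eta)}$. It remains to bound $P=\Pr\{G'_t\ge\tau_t\text{ for all }t\}$. The first $N$ items form a Poisson process with intensity $\nu=(1-\epsilon)n\mu$.

*Step 2: Tilting.* Relabel the steps by Lemma A.2, and set $\lambda_k=\theta/\max_{j\le k}\ell_j$. These weights are nonincreasing and at most $\theta\eta^9\le\epsilon$. Define $\psi$ and $B_k$ as in Lemma A.3, and put

$$a_k=e^\epsilon\lambda_k^2\nu(B_k)\le\lambda_k^2\ell_k^2\le\theta^2 .$$

The first inequality uses $e^\epsilon(1-\epsilon)\le1$ and $\mu(B_k)\le d_k$. Because $\int\psi\,d\nu\le0$ and $|\psi|\le\epsilon$, Lemma A.3 gives

$$\int(e^\psi-1)\,d\nu\le\frac{e^\epsilon}2\int\psi^2d\nu\le\frac12\sum_ka_k .$$

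Let $Q$ be the Poisson law with intensity $e^\psi\nu$. Its density with respect to the original law is $\exp\{\sum_k\lambda_kG'_k-\int(e^\psi-1)d\nu\}$. Hence

$$P\le\exp\Big\{\sum_k(a_k/2-\lambda_k\tau_k)\Big\}\ \mathbb E_Q\prod_k\kappa\big(\lambda_k(G'_k-\tau_k)\big).$$

Under $Q$, the points in the disjoint sets $B_k$ are independent. Let $H_k$ be the sum of $X_k$ over the points in $B_k$. Then $G'_k-H_k$ depends only on the points in $B_1,\dots,B_{k-1}$. Integrating over $B_T,B_{T-1},\dots,B_1$ in turn gives

$$P\le\prod_kF_k,\qquad F_k=e^{a_k/2-\lambda_k\tau_k}D_k,\qquad D_k=\sup_y\mathbb E_Q\kappa(\lambda_kH_k+y)\le1.$$

*Step 3: Every factor is at most one.* With $u=\lambda_k\ell_k\le\theta$, we have $a_k/2-\lambda_k\tau_k\le u(u/2-z+2\eta)$. This is nonpositive because $\theta<2z$ and $\eta$ is small.

*Step 4: Every record contributes about $\alpha$.* We claim that

$$e^{a_k/2}D_k\le w(\theta)e^{C\epsilon}.\tag{6}$$

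This is immediate if $e^{a_k/2}\le w(\theta)$, so assume $a_k>2\ln w(\theta)>0$. Put $v=\int_{B_k}e^\psi d\nu$ and $s=\lambda_k\sqrt v$. Then $e^{-2\epsilon}a_k\le s^2\le a_k$, and so $v^{-1/2}=\lambda_k/s\le C\epsilon$.

Under $Q$, the variable $H_k$ is a difference of two independent Poisson variables whose means sum to $v$. For each $j$ it is a sum of $j$ iid terms, with variance $v/j$ and third absolute central moment $(1+o(1))v/j$. Letting $j\to\infty$ in the Berry–Esseen bound shows that its distribution function is within $v^{-1/2}$ of a normal one with variance $v$. Since $\kappa$ has total variation two, (5) gives

$$D_k\le e^{-s^2/2}w(s)+2v^{-1/2}.$$

Now (6) follows from (4), $a_k\le\theta^2$, and $a_k-s^2\le2\epsilon\theta^2$.

At a record, $\lambda_k\tau_k=\theta(z-2\eta)$. Thus (4) and (6) give $F_k\le\alpha e^{2\theta\eta+C\epsilon}\le\alpha e^{C_1\eta}$. Use this bound at $h(T)$ records and Step 3 at all other indices. ∎

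### A.3 From deterministic thresholds to the McNemar gate

*Proof of the upper bound in Theorem 3.1(a).* Fix a null chain. If some $d_t=0$, then $\pi_n=0$. Otherwise $\ell_t=\sqrt{nd_t}\to\infty$ and $M_t/\ell_t^2\to1$ in probability. Fix $\eta$. By (2), outside an event of vanishing probability, passing implies $G_t\ge(z-\eta)\ell_t$ for all $t$. Apply Proposition A.4, let $n\to\infty$, and then let $\eta\to0$. ∎

*Proof of Theorem 3.1(b).* Put $\eta=c/h$, where $c\le\eta_0$ is a small constant depending only on $\alpha$. Let $L$ be the power of two with $\eta^{-10}\le L<2\eta^{-10}$. It suffices to prove $\pi_n\le CL^\gamma\alpha^h$ with $C$ depending only on $\alpha$. If $T<L$, then $L^\gamma\alpha^h\ge1$, so assume $T\ge L$.

Let $u_t=\sqrt{nd_t}$. The binomial lower-tail bound gives $\Pr\{\sqrt{M_t}<u_t-1/\eta\}\le e^{-1/(2\eta^2)}$. Outside these $T$ events, (2) shows that passing implies

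$$G_t\ge g_t:=\max\{1,\ zu_t-D\},\qquad D=z/\eta+C_0 .$$

Consider the null chain $f_0,f_L,f_{2L},\dots$, of length $\lfloor T/L\rfloor$. Each of its steps merges a group $I$ of $L$ original steps. That step has discordance rate $d_I\le\sum_{t\in I}d_t$, and on the event above its panel gain is at least $g_I=\sum_{t\in I}g_t\ge L$.

Put $\ell_I=g_I/(z-\eta)$, which is at least $\eta^{-9}$ for small $c$. Since $zu_t\le g_t+D$, the triangle inequality gives

$$z\sqrt{nd_I}\le g_I+D\sqrt L\le g_I(1+D/\sqrt L)\le g_I(1+\eta/z)\le z\ell_I ,$$

where we used $D/\sqrt L\le z\eta^4+C_0\eta^5\le\eta/z$. Proposition A.4 therefore applies to the merged chain. As $h(\lfloor T/L\rfloor)=h-\log_2L$,

$$\pi_n\le(\alpha e^{C_1\eta})^{h-\log_2L}+11Te^{-1/(2\eta)}\le e^{C_1c}L^\gamma\alpha^h+11\cdot2^he^{-h/(2c)}.$$

For small $c$, the last term is at most $\alpha^h$. ∎

### A.4 Fresh pairs

*Proof of Corollary 3.2.* If a step has negative population gain or zero discordance, the limiting pass probability is zero. Otherwise the statistics $G_t/\sqrt{M_t}$ on $S$ converge jointly to a Gaussian vector $(Y_t)$ with standard marginals. In the limit, audit $t$ accepts when $\sqrt\rho\,Y_t+\sqrt{1-\rho}\,\xi_t>z$, where the $\xi_t$ are iid standard normals independent of $(Y_t)$. Take $T$ large.

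For the upper bound, put $s=\lfloor\sqrt T\rfloor$ and $y=\frac12\sqrt{(1-\rho)\ln T}$. Choose $s$ disjoint runs of $s$ consecutive steps. By Theorem 3.1(a) at level $\bar\Phi(y)$, a given run has all $Y_t>y$ with probability at most $\bar\Phi(y)^{h(s)}$.

If no run does, at least $s$ steps have $Y_t\le y$. Given $(Y_t)$, these steps fail independently, each with probability at least $\bar\Phi(\frac12\sqrt{\ln T})\ge T^{-1/4}$. The pass probability is therefore at most

$$s\bar\Phi(y)^{h(s)}+(1-T^{-1/4})^s=e^{-\Omega((\ln T)^2)}.$$

For the lower bound, put $y'=(z+2\sqrt{\ln T})/\sqrt\rho$. A counter with large $r$ has all $Y_t>y'$ with probability at least $\frac12\bar\Phi(y')^h=e^{-O((\ln T)^2)}$. On this event, each audit fails with conditional probability at most $T^{-2}$. ∎

### A.5 Winner selection

*Proof of Theorem 3.3.* Part (a) follows from [1, Theorem 3.3], applied to the first audit, and from Theorem 3.1(b) with a union bound over the $K$ chains.

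For (b), choose $z'>z$ with $p:=\bar\Phi(z')=0.9\alpha$. Since $\log_2(e/0.9)<2$, there is $\delta\in(0,1)$ with $(1+2\delta)\log_2(e/p)<\gamma+2$. Put $m=\lceil(1+\delta)h/p\rceil$ and $k=\lfloor(1+2\delta)h\rfloor$. Use $m+1$ blocks with scales $\sigma_j$ proportional to $r^j$.

There is one parent for each $A\subseteq\{1,\dots,m\}$ with $|A|\le k$. It has exactly the blocks in $A$ on, and it has its own active penalty of size $z'\sum_{j\in A}\sigma_j$. For large $T$ we have $k\le m\le k/p$. Since $2^h\le2T$,

$$K\le(em/k)^k\le(e/p)^{(1+2\delta)h}\le T^{\gamma+2}.$$

If $|A|\ge h$, the first update switches block $m+1$ on and all of $A$ off. The remaining $T-1$ updates count in binary on the blocks of $A$. Other parents have constant chains. Every update has population gain zero.

By Lemma A.1, parent $A$ has limiting score $\sum_{j\in A}\sigma_j(W_j-z')$. Let $A^*=\{j\le m:W_j>z'\}$. Its size is $\mathrm{Bin}(m,p)$, so the event $E=\{h\le|A^*|\le k\}$ has probability tending to one as $T\to\infty$. On $E$, the winner is almost surely $A^*$.

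Fix $T$ and let $r\to\infty$ in (3). Almost surely on $E$, all counting steps are eventually accepted, because each switches on a block with $W_j>z'>z$ and otherwise changes only smaller blocks. The first step is eventually accepted if $W_{m+1}>z$, which is independent of $E$. The limiting pass probability is thus at least $\alpha\Pr(E)$. Choose $T$, then $r$, and then $n$ large. ∎

### A.6 Retries

*Proof of Theorem 3.4(a).* Choose $\beta$ with $1+1/\gamma<\beta<e^{1/\gamma}$, and then $\gamma'<\gamma$ with $\zeta:=\gamma'-1/(\beta-1)>0$. By Theorem 3.1(b), a null chain of length $t$ passes with probability at most $C't^{-\gamma'}$, where $C'$ depends only on $\alpha$.

For a large constant $y$, put $s_k=\lfloor\exp(y\beta^k)\rfloor$. For $k\ge1$ with $s_k\le T$, let $E_k$ be the event that the first $s_k$ audits contain at least $k$ rejections.

Suppose that $E_k$ is the first of these events to fail. Then the first $s_k$ audits contain exactly $k-1$ rejections, and the $i$th occurs by time $s_i$. The number of such histories is at most

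$$s_1\cdots s_{k-1}\le\exp\{y\beta^k/(\beta-1)\}.$$

Each history determines a fixed null chain that must pass, of length $s_k-k+1\ge\frac12\exp(y\beta^k)$. So some $E_k$ fails with probability at most $2^{\gamma'}C'\sum_{k\ge1}\exp(-\zeta y\beta^k)$, which is below $\varepsilon$ for large $y$.

If none fails, $R_T\ge\lfloor(\ln\ln T-\ln y)/\ln\beta\rfloor$. Since $1/\ln\beta>\gamma$, this exceeds $\gamma\ln\ln T$ for large $T$. ∎

*Proof of Theorem 3.4(b).* We construct a plan for the Gaussian decisions (3) that succeeds with probability at least $1-\varepsilon/2$. Every update activates its own penalty, of size zero unless a threshold is specified, and is therefore strictly harmful. The plan may introduce new blocks, initially off, after any history. There are finitely many histories of length at most $T$, so all blocks can be allocated in advance. Lemma A.1 then gives the theorem for large $n$.

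*Step 1: Registers.* Put

$$\delta=1/z,\qquad x=z+3\delta,\qquad r=30z^2,\qquad q=\lceil z^2/\bar\Phi(x)\rceil,\qquad A=1+\log_2(4qr^2).$$

Call a block *certified* if $z+\delta<W\le5z$, and call $\sigma(|W|+z)$ its *load*. The square root in (3) is at most the sum of the switched scales. This gives the following rule.

> **Domination.** An update with penalty size zero is accepted if it switches on a block of scale $\sigma$ with $W>z+\delta$, and the other switched blocks have total load at most $\delta\sigma$.

A *register* is a list of certified blocks, its digits, in which each scale is at most $1/r$ times the preceding one. The digits after one of scale $\sigma$ have total load at most $6z\sigma/(r-1)\le\delta\sigma/4$. Every increment of the register is therefore accepted. We read its value as a binary fraction in $[0,1)$.

*Step 2: Initialization.* Fix a large $k_0=k_0(\alpha,\varepsilon)$. For each $j=1,\dots,k_0$, propose switching on a new block of scale $r^{-j}$ with threshold $5zr^{-j}$. If this is rejected, propose it again with threshold $(z+\delta)r^{-j}$. The outcome (reject, accept) certifies the block. Otherwise abandon the block and repeat.

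Next, propose switching on a new block of scale one while switching off all $k_0$ digits, and repeat with new blocks until this is accepted. By domination, each attempt succeeds with probability at least $\bar\Phi(z+\delta)$. With probability at least $1-\varepsilon/4$, we obtain a register of value zero within $N_0(\alpha,\varepsilon)$ audits.

*Step 3: One phase.* Suppose the register has $k\ge k_0$ digits and its last digit, of scale $\sigma$, is off. Put $m=\lfloor k/A\rfloor$. For each *level* $j=1,\dots,m$, introduce $q$ blocks of scale $\sigma_j=\sigma r^{-m-j}$, with variables $W_{j,1},\dots,W_{j,q}$. These variables are independent of everything used so far.

Call level $j$ *good* if $W_j^*=\max_iW_{j,i}$ lies in $[x,2x]$. We have $\bar\Phi(2x)\le e^{-3x^2/2}\bar\Phi(x)$ and $x^2\ge z^2+6$. A level therefore fails to be good with probability at most

$$e^{-z^2}+(z^2+1)e^{-3x^2/2}\le2e^{-z^2}.$$

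Call the phase *regular* if all $|W_{j,i}|\le m$ and at least $(1-3e^{-z^2})m$ levels are good. By Hoeffding's inequality, it is irregular with conditional probability at most

$$2mq\bar\Phi(m)+\exp(-2me^{-2z^2}).\tag{7}$$

We analyze regular phases. If an instruction cannot be carried out, the plan continues with arbitrary block updates.

Define $y_0=0$, $y_1=z+2\delta$, and $y_2=y_1+2x+\delta$. Since $\sum_j\sigma_j\le\sigma r^{-m}$, taking $k_0$ large ensures that

$$q(m+z)\sum_j\sigma_j\le\delta\sigma/8,\qquad y_2\sum_j\sigma_j\le\delta\sigma/8.\tag{8}$$

In particular, the new blocks have total load at most $\delta\sigma/8$.

A *pattern* $\omega$ chooses $i_j\in\{1,\dots,q\}$ and $e_j\in\{0,1,2\}$ at each level. Testing it at *stage* $u$ takes two updates.

- The *setup* increments the first $k-1$ digits and sets the last digit to off. It sets the blocks $(j,i_j)$ with $e_j=2$ to on and all other new blocks to off. It is accepted by domination.
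- The *probe* switches the last digit on. It switches block $(j,i_j)$ on, leaves it unchanged, or switches it off, according as $e_j=0$, $1$, or $2$. It switches all other new blocks on. Its threshold is
$$(z+\delta/2)\sigma+u\delta\sigma_m-\sum_j\sigma_jy_{e_j}.$$

By (8), this threshold is at least $z$ times the sum of the switched scales, so a penalty realizes it. Let $\Gamma$ be the gain from switching on the last digit and all new blocks. The probe is accepted exactly when

$$\Gamma-V(\omega)>(z+\delta/2)\sigma+u\delta\sigma_m,\qquad V(\omega)=\sum_j\sigma_j\big(e_jW_{j,i_j}-y_{e_j}\big).\tag{9}$$

Test all $(3q)^m$ patterns at stage 0, then all at stage 1, and so on, stopping at the first rejection. End the phase with one more setup that sets all new blocks to off.

Every probe has gain between $(z+7\delta/8)\sigma$ and $(5z+\delta/8)\sigma$. By (8), all probes are accepted at stage 0, and all are rejected once $u\ge5z^2r^{2m}$. The phase thus has exactly one rejection. For large $k_0$, the number of setups is at most

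$$(5z^2r^{2m}+2)(3q)^m+1\le(4qr^2)^m\le2^{k-m}.$$

Each setup adds $2^{1-k}$ to the value of the first $k-1$ digits, so the phase raises the register by at most $2^{1-m}$.

*Step 4: What the rejection reveals.* Suppose that $\omega$ is rejected at stage $u\ge1$. Every pattern $\omega'$ was accepted at stage $u-1$, so (9) gives $V(\omega)>V(\omega')-\delta\sigma_m$. Changing level $j$ alone and using $\sigma_m\le\sigma_j$, we obtain

$$e_jW_{j,i_j}-y_{e_j}>e'W_{j,i'}-y_{e'}-\delta\qquad\text{for all }i',e'.\tag{10}$$

If $e_j=1$, take $i'=i_j$ and $e'=0,2$ in (10). This yields

$$z+\delta<W_{j,i_j}<2x+2\delta=2z+8/z\le5z,$$

where the last step uses $z^2>8/3$. Hence block $(j,i_j)$ is certified.

Every good level has $e_j=1$. Indeed, (10) with $e'=1$ shows that its left side exceeds $W_j^*-y_1-\delta$. This bound is nonnegative because $W_j^*\ge x$, which excludes $e_j=0$. If $e_j=2$, the left side is at most $2W_j^*-y_2\le W_j^*-y_1-\delta$, because $W_j^*\le2x$. This is also excluded.

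Append the blocks $(j,i_j)$ with $e_j=1$ to the register, in order of $j$. They are determined by the decision history and are off, so the register's value is unchanged. Put $p=1-4e^{-z^2}>0.7$. For large $k_0$, the new length is at least

$$k+(1-3e^{-z^2})\lfloor k/A\rfloor\ge k(1+p/A).$$

*Step 5: Counting rejections.* The lengths $k$ strictly increase over regular phases. Choose $k_0$ so large that (7), summed over all $k\ge k_0$, is at most $\varepsilon/4$, and that $\sum_{k\ge k_0}2^{1-\lfloor k/A\rfloor}\le1/4$. Then, with probability at least $1-\varepsilon/2$, initialization ends within $N_0$ audits and every phase is regular. On this event the register never overflows, and its value is at most $1/4$ after each phase.

Once $2^k\ge2T$, use increments for all remaining audits. If the $T$ audits run out earlier, there are only fewer rejections. Since $1/\ln(1+p/A)\le1+A/p$,

$$R_T\le N_0+1+(1+A/p)\ln\log_2(2T).$$

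Finally, the Mills bounds give $\bar\Phi(z+3/z)\ge c\alpha$ and $z^2=\Theta(\gamma)$, with absolute constants. Hence $A\le\gamma+O(\ln\gamma)$ and $A/p-A=O(\gamma e^{-z^2})=O(1)$. Because $N_0$ does not depend on $T$, we conclude that $R_T\le(\gamma+C\ln\gamma)\ln\ln T$ for an absolute constant $C$ and all $T\ge T_0(\alpha,\varepsilon)$. ∎
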